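# Trading Time and Centers for Accuracy in Socially Fair Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic $(1+o(1))\alpha$-approximation algorithm for socially fair $\ell_p$-clustering with $\ell$ groups that runs in time $2^{\ell/\alpha^\alpha}$ times a polynomial. Here $p$ is fixed and $o(1)\to0$ as $\alpha\to\infty$. The same factor is achievable in polynomial time with $\ell/\alpha^\alpha$ additional centers. Thus, for every $\varepsilon>0$, a constant factor needs only $2^{\varepsilon\ell}\cdot\mathrm{poly}$ time, or only $\varepsilon\ell$ additional centers.

Both trade-offs are optimal up to the $1+o(1)$ factor. For every large constant $\alpha$, we rule out an $\alpha$-approximation when $\ell/\alpha^\alpha$ is replaced with $\ell/(3\alpha)^\alpha$. The lower bound for time assumes the Exponential Time Hypothesis, and the one for centers assumes $\mathrm P\ne\mathrm{NP}$.

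## 1 Introduction

A clustering that is cheap on average may serve some demographic groups much worse than others. For this reason, Abbasi, Bhaskara, and Venkatasubramanian (2021) and Ghadiri, Samadi, and Vempala (2021) proposed minimizing the cost of the worst-off group. The same objective had appeared in robust optimization (Anthony, Goyal, Gupta, and Nagarajan, 2010).

**Definition 1 (Socially Fair $\ell_p$-Clustering).** An instance consists of an $n$-point metric space $(P,d)$, an integer $k\ge1$, and $\ell$ possibly overlapping groups, described by weights $w_1,\dots,w_\ell:P\to\mathbb R_{\ge0}$. For $p\ge1$, we seek a set $C\subseteq P$ of at most $k$ centers that minimizes
$$\operatorname{fair-cost}(C)=\max_{j\in[\ell]}\sum_{u\in P}w_j(u)\,d(u,C)^p .$$

Makarychev and Vakilian (2021) gave a polynomial-time $2^{O(p)}\frac{\log\ell}{\log\log\ell}$-approximation. For fixed $p$, this matches a hardness result of Bhattacharya, Chalermsook, Mehlhorn, and Neumann (2014). More resources give a constant factor. Ghadiri, Singh, and Vempala (2022) obtained one with $k+\ell$ centers, and another with $k$ centers in time $k^\ell\,\mathrm{poly}(n)$. Recently, Anand, Makarychev, and Shan (2026) obtained one in time $f(\ell)\,\mathrm{poly}(n)$.

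The integrality gap example of Makarychev and Vakilian suggests that much less may suffice. It needs $t^{\Theta(t)}$ groups to produce a gap of $t$, and the gap disappears if we open $t$ more centers or search over which $t$ points to leave closed. This leads to our question: *how much time, or how many additional centers, does a given approximation factor $\alpha$ require?*

**Our Results.** In both cases the answer is governed by $\ell/\alpha^\alpha$. Our approximation factor is
$$\beta(\alpha,p)=\alpha\left(1+O\Big(\frac1{\log\alpha}\Big)\right)\left(1+O\big(\alpha^{-1/(4p)}\big)\right)^p,$$
with absolute hidden constants. It is always at most $2^{O(p)}\alpha$, and it is $(1+o(1))\alpha$ for fixed $p$.

**Theorem 2.** *There is a deterministic algorithm that, given an integer $\alpha\ge8$, computes a $\beta(\alpha,p)$-approximation for socially fair $\ell_p$-clustering in time $2^{\ell/\alpha^\alpha}\,\mathrm{poly}(n,\ell,\alpha)$.*

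**Theorem 3.** *There is a deterministic algorithm that, given an integer $\alpha\ge8$, runs in time $\mathrm{poly}(n,\ell,\alpha)$ and finds at most $k+\ell/\alpha^\alpha$ centers whose cost is at most $\beta(\alpha,p)$ times the optimum for $k$ centers.*

**Theorem 4.** *The following statements hold for every $p\ge1$ and every sufficiently large fixed integer $\alpha$, even for uniform metrics and $0/1$ weights.*

1. *Under the Exponential Time Hypothesis (ETH), there is no $\alpha$-approximation with running time $2^{\ell/(3\alpha)^\alpha}\cdot O((n+\ell)^\alpha)$.*
2. *It is NP-hard to find at most $k+\ell/(3\alpha)^\alpha$ centers whose cost is at most $\alpha$ times the optimum for $k$ centers.*

So, for fixed $p$, both the best exponent in the running time and the best number of additional centers for factor $\alpha$ are $\ell\cdot\alpha^{-(1+o(1))\alpha}$. In this statement the degree of the polynomial factor is independent of $\alpha$, and the lower bounds are for $\alpha$ that does not grow with the input.

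For small $\varepsilon$, we get a $2^{O(p)}\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$-approximation in time $2^{\varepsilon\ell}\,\mathrm{poly}(n,\ell)$, or in polynomial time with $k+\varepsilon\ell$ centers. To our knowledge, no constant factor was known in either setting. Taking $\alpha^\alpha>\ell$ recovers the guarantee of Makarychev and Vakilian. We have not optimized the constants for small $\alpha$.

Our algorithms first find a good solution with $k+t$ centers and then close $t$ of them. They use a potential function under which only about $\ell/\alpha^\alpha$ groups come close to being overloaded. When $t$ is larger than this number, an LP solution lets us avoid those groups. When $t$ is smaller, we use a dynamic program that records information about those groups only. The groups in question are not known in advance, and each is recorded at its own precision.

**Related Work.** Goyal and Jaiswal (2021) studied the problem parameterized by $k$. Closing surplus centers goes back to Li and Svensson (2016), and it is also the approach of Ghadiri et al. (2022) and Anand et al. On uniform metrics, our problem is min-max item selection, for which Doerr (2013) gave an $O(\log\ell/\log\log\ell)$-approximation. Trade-offs between exponential time and approximation have been studied for other problems, such as Set Cover (Cygan, Kowalik, and Wykurz, 2009).

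We borrow several tools. Our consolidation step is that of Charikar, Guha, Tardos, and Shmoys (2002), as adapted by Makarychev and Vakilian. We use the round-or-cut method of Carr, Fleischer, Leung, and Phillips (2000). Our potential is a multi-level version of Raghavan's (1988) pessimistic estimator. Our lower bounds use the partition systems and collision argument of Bhattacharya et al., which build on Feige (1998).

## 2 Preliminaries

For $f:P\to\mathbb R_{\ge0}$, let $\|f\|=\max_j\big(\sum_uw_j(u)f(u)^p\big)^{1/p}$. This function is monotone and subadditive, and $\operatorname{fair-cost}(C)=\|d(\cdot,C)\|^p$. We assume that $p$-th powers are computed exactly, as they are for rational inputs and integer $p$. Polynomial factors also hide the bit length of these numbers.

Fix an optimal solution $C^*$ of cost $z^*$, and let $c^*(v)$ be a center of $C^*$ closest to $v$. By guessing and scaling (Appendix A), we assume that $\frac{\alpha}{\alpha+1}\le z^*\le1$. We set
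$$\eta=1/\lceil\alpha^{1/(4p)}\rceil,\qquad N=\alpha^{\alpha+6},\qquad\Lambda=\alpha+72\alpha/\ln\alpha+154 .$$

Let $g_{v,c}(u)=\max(d(v,c)-d(u,v),0)$. The triangle inequality gives
$$g_{v,c^*(v)}(u)\le d(u,C^*)\quad\text{for all }u,v\in P.\tag{1}$$

**Definition 5 (moves).** A *move* is a pair $e=(\{v,v'\},c)$ with $v,v',c\in P$ and $v\ne v'$. It is *admissible* if $\|\max(g_{v,c},g_{v',c})\|\le1$. Its *footprint* $F_e\subseteq\{v,v'\}$ contains $v$ if and only if $d(v,c)\ge\eta\,d(v',c)$, and symmetrically for $v'$. A *packing* is a set $S$ of moves with disjoint footprints. We write $F(S)$ for the union of these footprints.

A move saves one center. If $F_e=\{v,v'\}$, it replaces both points with $c$. If $F_e=\{v\}$, it closes $v$ and uses $v'$ in place of $c$. Footprints are nonempty, and
$$v\in F_e\ \Rightarrow\ d(v,v')\le\tfrac2\eta\,d(v,c),\qquad F_e=\{v\}\ \Rightarrow\ d(v,v')\le(1+\eta)\,d(v,c).\tag{2}$$
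By (1), the move is admissible whenever $c^*(v)=c^*(v')=c$.

A *consolidation* is a set $Q\subseteq P$ together with a map $\pi:P\to Q$. Its *surplus* is $t=|Q|-k$, and we write $d_\pi(u)=d(u,\pi(u))$. Once a consolidation is fixed, we consider only moves with $v,v'\in Q$. For such a move, let $g_e(u)=g_{\pi(u),c}(u)$ if $\pi(u)\in F_e$, and $g_e(u)=0$ otherwise. Define
$$a_e(j)=\sum_uw_j(u)\,g_e(u)^p,\qquad\operatorname{load}(S)=\max_j\sum_{e\in S}a_e(j).$$
If $e$ is admissible, then $a_e\in[0,1]^\ell$. In a packing, the functions $g_e$ have disjoint supports, so $\operatorname{load}(S)=\|\sum_{e\in S}g_e\|^p$.

**Lemma 6.** *Given a consolidation with surplus $t\ge1$ and a packing $S$ of at least $3t$ moves, we can find in polynomial time a set $C$ of at most $k$ centers with*
$$\|d(\cdot,C)\|\le(1+\eta)\operatorname{load}(S)^{1/p}+3\|d_\pi\|.$$

*Proof.* Join each move $(\{v,v'\},c)\in S$ with footprint $\{v\}$ to the move of $S$ whose footprint contains $v'$, if there is one. No subgraph of the resulting graph has more edges than vertices, so we can 3-color it greedily. Take an independent set $S'$ of $t$ moves. Form $C$ from $Q\setminus F(S')$ by adding the point $c$ of each move in $S'$ with a two-point footprint. Then $|C|\le|Q|-t=k$.

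Let $v=\pi(u)$. If $v\notin F(S')$, then $d(u,C)\le d_\pi(u)$. Otherwise, $v\in F_e$ for some $e=(\{v,v'\},c)\in S'$. Either $c\in C$, or $F_e=\{v\}$ and $v'\in C$ by independence. By (2), in both cases
$$d(v,C)\le(1+\eta)d(v,c)\le(1+\eta)(g_e(u)+d_\pi(u)).$$
Thus $d(\cdot,C)\le(1+\eta)\sum_{e\in S}g_e+3d_\pi$. ∎

## 3 An LP Relaxation with Admissibility Constraints

Variable $y_c$ indicates that $c$ is open, and $x_{vc}$ indicates that $v$ is assigned to $c$. Makarychev and Vakilian forbid single assignments that are too expensive. We forbid pairs of assignments. Call $I\subseteq P$ *$c$-exclusive* if no move $(\{v,v'\},c)$ with $v,v'\in I$ is admissible. In particular, singletons are $c$-exclusive. Our LP asks for $x,y$ with entries in $[0,1]$ such that
$$\sum_cx_{vc}=1\ \ \forall v,\qquad\sum_cy_c\le k,\qquad\sum_{u,c}w_j(u)\,d(u,c)^p\,x_{uc}\le1\ \ \forall j,\tag{3}$$
$$\sum_{v\in I}x_{vc}\le y_c\qquad\text{for all }c\text{ and all }c\text{-exclusive }I.\tag{4}$$
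The solution $C^*$ is feasible, because a $c$-exclusive set has at most one point $v$ with $c^*(v)=c$.

**Outline of Our Algorithms.** Step 1 uses the LP to find a consolidation and a fractional packing. Step 2 removes the surplus $t$. It takes polynomial time if $t\ge8\ell/N$, and it uses dynamic programming and branching otherwise. In the latter case, the bicriteria algorithm keeps the surplus centers.

## 4 Step 1: Constructing a Fractional Packing

**Lemma 7.** *Given $(x,y)$ satisfying (3), we can find in polynomial time either a violated constraint (4), or a consolidation $(Q_0,\pi)$ with surplus $t$ and weights $\xi_e\ge0$ on admissible moves such that*
$$\|d_\pi\|\le\frac{48}\eta,\qquad\sum_e\xi_e\ge\frac t2,\qquad\sum_e\xi_ea_e(j)\le1\ \ \forall j,\qquad\sum_{e:\,v\in F_e}\xi_e\le\frac1{24}\ \ \forall v\in Q_0 .$$

*Proof.* Let $R(u)=(\sum_cd(u,c)^px_{uc})^{1/p}$, so that $\|R\|\le1$. Scan the points in nondecreasing order of $R$. If some $v$ already in $Q_0$ has $d(u,v)\le48R(u)/\eta$, set $\pi(u)=v$. Otherwise, add $u$ to $Q_0$ and set $\pi(u)=u$. Then $\|d_\pi\|\le48/\eta$ and $R(\pi(u))\le R(u)$. Also, $d(v,v')>48R(v)/\eta$ for all distinct $v,v'\in Q_0$.

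Start with $\xi=0$ and $\bar x_{vc}=x_{vc}$ for $v\in Q_0$. While some admissible $e=(\{v,v'\},c)$ has $\bar x_{vc},\bar x_{v'c}>0$, let $\xi_e$ be the smaller of these two values and subtract it from both. At the end, each set $I_c=\{v\in Q_0:\bar x_{vc}>0\}$ is $c$-exclusive. If one of these sets violates (4), we report it. Otherwise,
$$2\sum_e\xi_e=|Q_0|-\sum_c\sum_{v\in I_c}\bar x_{vc}\ge|Q_0|-\sum_cy_c\ge t .$$

For fixed $v$ and $c$, the moves $(\{v,v'\},c)$ have total weight at most $x_{vc}$. Since $g_{v,c}\le d(v,c)$,
$$\sum_e\xi_ea_e(j)\le\sum_uw_j(u)\sum_cx_{\pi(u)c}\,d(\pi(u),c)^p=\sum_uw_j(u)R(\pi(u))^p\le1 .$$
Finally, if $v\in F_e$, then (2) gives $d(v,c)\ge\eta\,d(v,v')/2>24R(v)$. By Markov's inequality, the sum of $x_{vc}$ over such $c$ is at most $1/24$. ∎

We run the ellipsoid method, checking (3) directly and using Lemma 7 to separate (4). The LP is feasible, so after polynomially many iterations Lemma 7 returns $(Q_0,\pi)$ and $\xi$.

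## 5 Step 2: Closing the Surplus Centers

### 5.1 The Potential Function

Fix a consolidation with surplus $t\ge1$. Let $\mu=24/t$, $\rho_0=1$, and $\rho_m=4^mN$ for $m\ge1$.

A sequence of admissible moves determines, for each group $j$, a *level* $m_j$, a *counter* $\psi_j$, and a *record* $T_j$. For the empty sequence, $m_j=T_j=0$ and $\psi_j=1$. When a move $e$ is appended, each group is updated as follows.

1. If $a_e(j)>2^{-m_j}$, call this entry *large*. Round it up to a multiple of $2^{-m_j}$, add the result to $T_j$, and let $b=0$. Otherwise, call it *small* and let $b=a_e(j)$.
2. Multiply $\psi_j$ by $\dfrac{1+(\alpha-1)2^{m_j}b}{1+(\alpha-1)2^{m_j}\mu}$.
3. If $\psi_j\ge2\rho_{m_j+1}/\rho_{m_j}$, increase $m_j$ by one and reset $\psi_j$ to 1.

The record $T_j$ grows by at most $2a_e(j)$. The *potential* is $\Phi=\sum_j\rho_{m_j}(1+\psi_j)$, which starts at $2\ell$.

**Definition 8.** A sequence of at most $3t$ admissible moves is *good* if its footprints are pairwise disjoint, $\Phi\le2\ell$, and $T_j\le144$ for all $j$.

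Every good sequence satisfies
$$\sum_{j:\,m_j\ge1}4^{m_j}\le2\ell/N.\tag{5}$$

**Claim 9.** *Let $S$ be a good sequence, and let $e$ be a random admissible move with $\mathbf E[a_e(j)]\le\mu$ for all $j$. Then, for some $e$ in the support, appending $e$ to $S$ keeps $\Phi\le2\ell$.*

*Proof.* Rule 2 does not increase $\psi_j$ in expectation. Rule 3 replaces a term of $\Phi$ that is at least $2\rho_{m_j+1}$ with exactly $2\rho_{m_j+1}$. ∎

**Lemma 10.** *A good sequence has load at most $\Lambda$.*

*Proof.* Fix a group $j$. Its large entries sum to at most $T_j\le144$. Suppose that $r_m$ moves are appended while it is at level $m$, and that their small entries sum to $s_m$.

Consider $\psi_j$ right after the last application of rule 2 at this level. It is at most $2\alpha\rho_{m+1}/\rho_m$, since rule 2 multiplies it by at most $\alpha$. It is at least $\alpha^{2^ms_m}\exp(-\alpha2^m\mu r_m)$, since $1+(\alpha-1)q\ge\alpha^q$ for $q\in[0,1]$. Therefore,
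$$s_m\le2^{-m}\log_\alpha(2\alpha\rho_{m+1}/\rho_m)+\mu r_m\,\alpha/\ln\alpha .$$
For $m=0$, the first term is $\log_\alpha(8\alpha N)\le\alpha+8$. For $m\ge1$, it is $2^{-m}\log_\alpha(8\alpha)\le2^{1-m}$. As $\mu\sum_mr_m\le72$, we get $\sum_ms_m\le\alpha+10+72\alpha/\ln\alpha$. ∎

**Lemma 11.** *Good sequences have at most $2^{\ell/(2\alpha^\alpha)}$ distinct record vectors $T$.*

*Proof.* If $m_j=0$, then $T_j=0$. Otherwise, $T_j$ is a multiple of $2^{-m_j}$ in $[0,144]$, so it has at most $145\cdot2^{m_j}$ possible values.

Give a pair of vectors $(m,T)$ the weight $\prod_{j:m_j\ge1}N^{-4^{m_j-1}}$. By (5), each pair that comes from a good sequence has weight at least $N^{-\ell/(2N)}$. Since $4^{i-1}\ge i$ for integers $i\ge1$, the total weight is at most
$$\Big(1+145\sum_{i\ge1}(2/N)^i\Big)^\ell\le\exp(580\,\ell/N).$$
So the number of pairs is at most
$$\exp\Big(\frac\ell N\big(\tfrac12\ln N+580\big)\Big)\le\exp(11\alpha^2\ell/N)\le2^{\ell/(2\alpha^\alpha)}.\qquad∎$$

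### 5.2 Large Surplus

**Lemma 12.** *If the consolidation from Step 1 has surplus $t\ge8\ell/N$, we can find a good sequence of $3t$ moves in polynomial time.*

*Proof.* We extend a good sequence $S$ with $T=0$ one move at a time. Suppose $|S|<3t$. The moves whose footprints meet $F(S)$ have $\xi$-weight at most $6t/24=t/4$.

A move can have a large entry for group $j$ only if $m_j\ge1$. Such moves have weight at most $2^{m_j}$, because $\sum_e\xi_ea_e(j)\le1$. By (5), the moves with some large entry have total weight at most $\ell/N\le t/8$.

The remaining moves have weight at least $t/8$. If we sample one in proportion to $\xi$, then $\mathbf E[a_e(j)]\le8/t\le\mu$. By Claim 9, one of them extends $S$ to a good sequence with $T=0$. ∎

### 5.3 Small Surplus: Dynamic Programming

Given a consolidation $(Q,\pi)$ with surplus $t\ge1$ and a set $W\subseteq Q$, the procedure $\mathrm{Search}(W)$ computes families $\mathcal S_0,\dots,\mathcal S_{3t}$ of *stored* sequences. The family $\mathcal S_0$ consists of the empty sequence. To get $\mathcal S_{r+1}$, append to each member of $\mathcal S_r$ each admissible move whose footprint avoids $W$. Discard the sequences that are not good, and keep one arbitrary sequence for each record vector $T$. By Lemma 11, this takes time $2^{\ell/(2\alpha^\alpha)}\,\mathrm{poly}(n,\ell,\alpha)$.

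**Lemma 13.** *Let $S^*$ be a packing of at least $t/6$ admissible moves, with load at most 1 and $F(S^*)\cap W=\emptyset$. If $\mathcal S_{3t}=\emptyset$, then some stored sequence $S$ has $|F(S)\cap F(S^*)|\ge t/12$.*

*Proof.* Suppose that no stored sequence has this property. We show by induction on $r\le3t$ that there are $S\in\mathcal S_r$ and integers $n_e\in[0,72]$, $e\in S^*$, with
$$\sum_en_e=r\qquad\text{and}\qquad T(S)\le2\sum_en_ea_e\ \text{ coordinatewise}.$$
The moves counted by $n_e$ need not belong to $S$. The case $r=0$ is trivial.

Given the statement for $r<3t$, call $e\in S^*$ *available* if $n_e<72$ and $F_e\cap F(S)=\emptyset$. There are at least $t/6-3t/72-t/12=t/24$ available moves. Since $S^*$ has load at most 1, a uniformly random available move has $\mathbf E[a_e(j)]\le\mu$.

Append an available move $e$ given by Claim 9, and increase $n_e$ by one. The bound on $T$ is preserved, and it implies $T_j\le144$. The new sequence is therefore good, so $\mathcal S_{r+1}$ contains a sequence with the same record vector. This completes the induction and shows that $\mathcal S_{3t}\ne\emptyset$. ∎

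### 5.4 Small Surplus: Branching

By Lemma 13, an unsuccessful search uncovers many points of $F(S^*)$. We will choose $S^*$ so that these points are inexpensive to close.

Let $Q\subseteq Q_0$ have surplus $t\ge1$, and let $\pi$ map each point to a nearest point of $Q$. For $v\in Q$, let $v'$ be a nearest point of $Q\setminus\{v\}$ and put $e(v)=(\{v,v'\},v')$. This move has footprint $\{v\}$ and need not be admissible. Call $B\subseteq Q$ *cheap* if the packing $\{e(v):v\in B\}$ has load at most $\kappa^p$, where $\kappa=300/\eta^3$. Subsets of cheap sets are cheap.

> **Algorithm 1:** $\mathrm{Close}(Q)$
>
> 1. Let $t=|Q|-k$. If $t=0$, output $Q$ and return. Otherwise, set $W=\emptyset$.
> 2. Run $\mathrm{Search}(W)$. If $\mathcal S_{3t}\neq\emptyset$, apply Lemma 6 to one of its members, output the result, and return.
> 3. Look for a stored $S$ and a cheap $B\subseteq F(S)$ with $|B|\ge t/12$. If there are none, go to line 5.
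> 4. Add $B$ to $W$. If $|W|<3t$, go to line 2. Otherwise, apply Lemma 6 to $\{e(v):v\in W\}$, output the result, and return.
> 5. Call $\mathrm{Close}(Q\setminus B)$ for every $B\subseteq W$ with $|B|=\lceil t/6\rceil$.

The next invariant keeps errors from accumulating along the recursion. The *star* of $c\in C^*$ is $\{v\in Q_0:c^*(v)=c\}$. For each nonempty star, fix a point $h_c$ of it closest to $c$, called its *head*.

**Definition 14.** A set $Q\subseteq Q_0$ is *faithful* if the following holds for every nonempty star. Either $h_c\in Q$, or $Q$ contains exactly one point $v$ of the star and $d(v,c)\le d(h_c,c)/\eta$.

The set $Q_0$ itself is faithful.

**Lemma 15.** *A faithful set $Q$ has $\|d(\cdot,Q)\|\le146/\eta^2$. If its surplus is $t\ge1$, there is a packing $S^*$ of at least $t/3$ admissible moves, with load at most 1, such that*

*(a) $F(S^*)$ is cheap;*

*(b) $Q\setminus B$ is faithful whenever $B\subseteq F(S^*)$ has at most one point in each footprint.*

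*Proof.* For $v\in Q_0$ and $c=c^*(v)$, we have $d(c,Q)\le d(v,c)/\eta$, and hence $d(v,Q)\le\frac2\eta d(v,C^*)$. Taking $v$ to be a point of $Q_0$ nearest to $u$, we get
$$d(u,Q)\le\tfrac3\eta\,d(u,Q_0)+\tfrac2\eta\,d(u,C^*).$$
The first statement now follows from Lemma 7.

Consider a star with center $c$ that has $q\ge2$ points in $Q$. Its head is in $Q$. If $q=2$, pair its two points. If $q\ge3$, form $\lfloor(q-1)/2\rfloor$ disjoint pairs from its points in $Q\setminus\{h_c\}$. Each pair, together with $c$, is an admissible move, and the star yields at least $(q-1)/3$ moves. Let $S^*$ consist of the moves from all stars. There are at most $k$ stars, so $|S^*|\ge t/3$. By (1), $\sum_{e\in S^*}g_e\le d(\cdot,C^*)$, so the load is at most 1.

If $\pi(u)=v\in F(S^*)$, then (2) gives
$$g_{e(v)}(u)\le d(v,Q\setminus\{v\})\le\tfrac2\eta\,d(v,C^*)\le\tfrac2\eta\big(d(u,Q)+d(u,C^*)\big).$$
The right-hand side has norm at most $294/\eta^3\le\kappa$, which proves (a).

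For (b), note that $B$ can contain a head $h_c$ only if $q=2$. In that case the other point $v$ survives. Since $h_c$ is in the footprint, $d(v,c)\le d(h_c,c)/\eta$. ∎

**Lemma 16.** *If $Q$ is faithful and $|Q|\ge k$, then some output $C$ of $\mathrm{Close}(Q)$ satisfies*
$$\|d(\cdot,C)\|\le(1+\eta)\max(\Lambda^{1/p},36\kappa)+438/\eta^2.\tag{6}$$

*Proof.* We use induction on $t$. An output in line 1 satisfies (6) by Lemma 15, and an output in line 2 does so by Lemmas 6, 10, and 15. In line 4, $W$ is a disjoint union of at most 36 cheap sets. The packing used there has load at most $36\kappa^p$, so (6) holds again.

Suppose the algorithm reaches line 5, and let $S^*$ be as in Lemma 15. If at least $t/6$ of its footprints avoided $W$, we could apply Lemma 13 to the corresponding moves. By (a), line 3 would then have found a cheap set. Hence at least $\lceil t/6\rceil$ footprints of $S^*$ meet $W$. Choosing one point of $W$ from each of $\lceil t/6\rceil$ such footprints gives a set $B$ that line 5 tries. By (b), $Q\setminus B$ is faithful, and the induction hypothesis applies. ∎

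**Proof of Theorem 2.** Run Step 1, and let $t=|Q_0|-k$. If $t\le0$, return $Q_0$. If $t\ge8\ell/N$, apply Lemmas 12 and 6. Otherwise, return the best output of $\mathrm{Close}(Q_0)$.

In every case, we get at most $k$ centers that satisfy (6). In the first two cases this follows from Lemmas 7 and 10, and in the last from Lemma 16. Since $\eta\le\alpha^{-1/(4p)}$ and $\eta^{-3}\le8\alpha^{-1/(4p)}\Lambda^{1/p}$,
$$\operatorname{fair-cost}(C)\le\Lambda\big(1+O(\alpha^{-1/(4p)})\big)^p\le\beta(\alpha,p)\,z^*.$$

Only the last case takes more than polynomial time. A call with surplus $t'$ makes at most $2^{3t'}$ recursive calls, each with surplus at most $5t'/6$. So there are at most $(t+1)2^{18t}$ calls in total. Each runs Search at most 36 times and examines at most $2^{6t}$ subsets for each stored sequence. Since $24t<192\ell/N\le\ell/(2\alpha^\alpha)$, the running time is
$$2^{24t}\cdot2^{\ell/(2\alpha^\alpha)}\,\mathrm{poly}(n,\ell,\alpha)\le2^{\ell/\alpha^\alpha}\,\mathrm{poly}(n,\ell,\alpha).\qquad∎$$

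## 6 Bicriteria Approximation in Polynomial Time

**Proof of Theorem 3.** Run Step 1. If $t\ge8\ell/N$, Lemmas 12 and 6 give at most $k$ centers in polynomial time. Otherwise, return $Q_0$. It has fewer than $k+8\ell/N\le k+\ell/\alpha^\alpha$ points, and $\|d(\cdot,Q_0)\|\le48/\eta$. Both outputs satisfy (6). ∎

## Appendix A. Guessing the Optimal Cost

If at most $k$ points have positive weight, we open them all. Otherwise $z^*>0$. As Makarychev and Vakilian observe, the largest term $b=w_j(u)d(u,v)^p$ in the optimal cost of the most expensive group satisfies $b\le z^*\le nb$.

We try all $u,v,j$ with $b>0$, and all $z=b(1+1/\alpha)^i$ with $0\le i\le\lceil\log_{1+1/\alpha}n\rceil$. For each $z$, we divide the weights by $z$ and run the algorithm, skipping the guess if the ellipsoid method reports infeasibility. We return the best solution found. One of the guesses has $z^*\le z\le(1+1/\alpha)z^*$. The bounds on the running time and on the number of centers hold for every guess.

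## Appendix B. Lower Bounds

A *Label Cover* instance consists of a simple left-regular bipartite graph $(U,V,E)$ without isolated vertices, label sets $\Sigma_u$ for $u\in U$, a label set $\Sigma$ for $V$, and maps $\varphi_{uv}:\Sigma_u\to\Sigma$ for $uv\in E$. A labeling $\lambda$ satisfies $uv$ if $\varphi_{uv}(\lambda_u)=\lambda_v$. The *value* is the largest fraction of edges that a labeling satisfies. We assume that every $\Sigma_u$ is nonempty and that some $\Sigma_u$ has at least two labels, since satisfiability is otherwise easy to decide.

We use the following known results.

- **(F1)** For some $\varepsilon_0>0$, it is NP-hard to distinguish value 1 from value at most $1-\varepsilon_0$ when left degrees are 3, right degrees are 5, and label sets have size at most 7 (Feige, 1998).
- **(F2)** Fix a large constant $K$. Then 3SAT instances of size $s$ have a PCP verifier with $O(1)$ queries, $K^{1+o(1)}$ random strings, alphabet size $2^{s/K^{1-o(1)}}$, perfect completeness, and soundness $1/2$. It runs in time polynomial in $s$ and the alphabet size. Here $o(1)\to0$ as $K\to\infty$ (Guruswami et al., 2024, Theorems 1.8 and 4.2).
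- **(F3)** If a Label Cover instance has value at most $1-\varepsilon$, its $r$-fold parallel repetition has value at most $\exp(-\Omega(\varepsilon^2r))$ (Rao, 2011).

**Lemma 17.** *Let $\alpha\ge8$ be an integer. Consider a Label Cover instance with right degrees at most $\Delta$ and label sets of size at most $\sigma$. In time $(\alpha\sigma|E|)^{O(\alpha)}$, we can construct a clustering instance with a uniform metric, $0/1$ weights, $n\le\sigma|U|$, and*
$$\ell\le|U|+|V|\,(2\alpha)^\alpha\,(2\Delta)^{O(\log\alpha)}\ln(2\sigma),$$
*that has the following properties. If the value is 1, then $z^*\le1$. If the value is at most $\alpha^{-5}$, then every set of at most $k+|U|/2$ centers has cost greater than $\alpha$.*

*Proof.* Let $P=\{(u,\lambda):u\in U,\lambda\in\Sigma_u\}$, with distance 1 between distinct points, and let $k=n-|U|$. The cost of a group is then the number of its points that are not centers. Let $D=2\alpha+4$.

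First, we construct a family $\mathcal H$ of maps $\Sigma\to[D]$ such that every partial map defined on at most $\alpha+1$ labels extends to a member of $\mathcal H$. There are at most $(\sigma D+1)^{\alpha+1}$ such partial maps, and a random map extends each with probability at least $D^{-\alpha-1}$. Choosing maps greedily by conditional expectations gives
$$|\mathcal H|\le D^{\alpha+1}(\alpha+1)\ln(\sigma D+1)+1\le(2\alpha)^\alpha\alpha^{O(1)}\ln(2\sigma).$$

Next, let $b=\lceil\log_2(D+1)\rceil$, and fix distinct nonempty sets $A_1,\dots,A_D\subseteq[b]$. Identify the neighbors of $v\in V$ with $\mathbb Z_{\deg v}$. Each $\zeta\in\mathbb Z_{\deg v}^b$ defines a *test* $(v;u_1,\dots,u_D)$ with $u_i=\sum_{h\in A_i}\zeta_h$. For random $\zeta$, the $u_i$ are uniform and pairwise independent, because one of any two sets $A_i,A_{i'}$ has an element that the other lacks.

For every $u\in U$, create the group $\{u\}\times\Sigma_u$. For every test and every $f\in\mathcal H$, create the group
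$$\{(u_i,\lambda):i\in[D],\ \lambda\in\Sigma_{u_i},\ f(\varphi_{u_iv}(\lambda))=i\}.$$
This gives the stated bound on $\ell$.

*Completeness.* Given a labeling that satisfies all edges, open every point except the points $(u,\lambda_u)$. Each group of the first kind has one closed point. A group of the second kind can contain only the closed point $(u_i,\lambda_{u_i})$ with $i=f(\lambda_v)$.

*Soundness.* Suppose that the value is at most $\alpha^{-5}$, and that some $C$ with $|C|\le k+|U|/2$ has cost at most $\alpha$. Let $L_u=\{\lambda\in\Sigma_u:(u,\lambda)\notin C\}$. Then $|L_u|\le\alpha$ and $\sum_u|L_u|\ge|U|/2$.

Choose $v$ with probability proportional to its degree, and then choose a random test at $v$. A *token* is a pair $(i,\lambda)$ with $\lambda\in L_{u_i}$, and its *color* is $\varphi_{u_iv}(\lambda)$. By left-regularity, the expected number of tokens is at least $D/2=\alpha+2$.

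Two tokens *clash* if they have different indices and the same color. For fixed indices $i\ne i'$, the expected number of clashes is at most $\alpha^2\cdot\alpha^{-5}$. To see this, label each $u$ with a random element of $L_u$. Independently, label each $v$ with $\varphi_{u'v}(\lambda')$ for a random neighbor $u'$ and a random $\lambda'\in L_{u'}$. Use arbitrary labels when a list is empty. By pairwise independence, the expected fraction of satisfied edges is at least $\alpha^{-2}$ times the expected number of clashes between $i$ and $i'$.

So the expected total number of clashes is at most $\binom D2\alpha^{-3}\le1/2$. Delete both tokens of every clash. Some test still has at least $\alpha+1$ tokens, and we select $\alpha+1$ of them. They represent distinct closed points, since two tokens for the same point would clash. Sending the color of each selected token to its index is a well-defined partial map, and some $f\in\mathcal H$ extends it. The corresponding group contains all $\alpha+1$ closed points, a contradiction. ∎

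**Proof of Theorem 4.** For part 1, apply (F2) with $K=\alpha^4$. We may assume that the verifier always reads exactly $q=O(1)$ distinct positions. Form a Label Cover instance whose left vertices are the random strings, labeled by accepting views, and whose right vertices are the queried positions. Its value is 1 if the formula is satisfiable, and at most $1-1/(2q)$ otherwise.

By (F3), $O(\log\alpha)$ repetitions reduce the latter value to $\alpha^{-5}$. For large $\alpha$, the repeated instance has $|U|,|V|,\Delta\le2^{O(\log^2\alpha)}$ and $\sigma\le2^{s/\alpha^3}$. Lemma 17 then gives
$$n=O_\alpha(2^{s/\alpha^3}),\qquad\ell\le(2\alpha)^\alpha\,2^{O(\log^3\alpha)}s\le(3\alpha)^\alpha s/\alpha^2 .$$
The reduction and the supposed algorithm would decide 3SAT in time $2^{O(s/\alpha^2)}s^{O(\alpha)}$, with absolute constants in the exponents. For sufficiently large $\alpha$, this contradicts ETH, by the sparsification lemma of Impagliazzo, Paturi, and Zane (2001).

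For part 2, apply $O(\log\alpha)$ repetitions to the instances of (F1). Then $\Delta,\sigma\le\alpha^{O(1)}$ and $|V|\le|U|$. The reduction of Lemma 17 takes polynomial time and, for large $\alpha$, gives
$$\ell\le|U|\,(2\alpha)^\alpha\,2^{O(\log^2\alpha)}\le(3\alpha)^\alpha|U|/2 .$$
Hence an $\alpha$-approximation with at most $\ell/(3\alpha)^\alpha$ additional centers distinguishes value 1 from value at most $\alpha^{-5}$. ∎
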